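# Limits of Eigenvalue Criteria in Correlation-Based PCA: The Eigenvalue-One Rule Is within One of the Best Spectral Lower Bound on the Number of Sources

Claude

*Autonomous unpublished manuscript*

Most criteria for the number of principal components use only eigenvalues. This paper determines, to within one source, what the eigenvalues of a correlation matrix can guarantee about the number of signal sources when the sensor noises are uncorrelated. We prove that every positive correlation spectrum with $k$ eigenvalues above one is produced exactly by a process with at most $k+1$ sources. For every $k\ge1$, some spectra require $k+1$. For almost every spectrum, each number from $k+1$ up to the Ledermann bound occurs as the minimal number of sources. The limitation persists in Gaussian samples of fixed dimension. An eigenvalue criterion that asymptotically never overestimates selects at most $k+1$ components with probability tending to one, unless the spectrum lies on one of finitely many hyperplanes. In contrast, the variance of the reconstruction error recovers arbitrarily many sources in examples with $k=1$.

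## 1. Introduction

Process variables are usually scaled to unit variance before principal component analysis (PCA) is applied. Valle, Li, and Qin [1] compared eleven ways of choosing the number of principal components (PCs). Seven of them see the data only through the eigenvalues:

(1) the Akaike information criterion (AIC), (2) minimum description length (MDL), (3) the imbedded error function (IEF), (4) cumulative percent variance, (5) the scree test, (6) parallel analysis, and (7) the average eigenvalue, or eigenvalue-one, rule.

The first three rest on a model with equal noise variances, in which the covariance eigenvalues reveal the number of sources [1, 2]. Valle et al. point out that these criteria do not carry over to the correlation matrix. This motivates their use of the variance of the reconstruction error (VRE) of Qin and Dunia [3]. They prove that covariance-based VRE does not overestimate under equal noise. They also give conditions, involving both eigenvalues and eigenvectors, under which correlation-based VRE is correct.

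This leaves open whether the eigenvectors are needed. A better function of the correlation eigenvalues might avoid overestimation and still recognize every sufficiently clear gap in the spectrum.

The closest earlier result is the inequality of Guttman [4], on which the eigenvalue-one rule [5] is based: the number of sources is at least the number $k$ of eigenvalues above one. Guttman's stronger bounds use more than the spectrum. Fan, Guo, and Zheng [6] give conditions under which equality holds. They also establish optimality of a corrected threshold in high dimensions, in a worst-case sense based on particular spectra with equal trailing eigenvalues. These results do not say what can be inferred from an arbitrary given spectrum.

In the other direction, correlation matrices with any prescribed spectrum can be constructed [7, 8]. For $m$ sensors and distinct eigenvalues, those constructions guarantee only that $m-1$ sources suffice. Correlation matrices with few factors are studied in [9], and the generic minimal rank in [10]. To our knowledge, the gap between $k$ and $m-1$ for a prescribed spectrum has not been closed before.

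This paper has three aims:

(1) Construct a process with at most $k+1$ sources for every positive spectrum, and show that the extra source cannot always be removed.

(2) Derive the resulting limit on criteria computed from sample correlation eigenvalues.

(3) Show that the VRE is not subject to this limit.

Section 2 sets up the problem. Section 3 gives the population results, and section 4 treats samples. Section 5 presents a numerical case, and section 6 gives conclusions. The proofs are in the appendices.

## 2. Problem Formulation

**2.1. Model and Notation.** Let $\mathbf x=A\mathbf s+\mathbf n$ be a vector of $m$ variance-scaled measurements. The noise components have positive variances and are uncorrelated with each other and with the sources. The correlation matrix is then

$$R=L+D,\qquad L\succeq0,\qquad D=\mathrm{diag}\{d_1,\dots,d_m\}\succ0.\tag{1}$$

The *number of sources* $q(R)$ is the smallest rank of $L$ in such a decomposition. Every decomposition of this form arises by variance scaling from the equal-noise model of [1], because $D^{-1/2}RD^{-1/2}=D^{-1/2}LD^{-1/2}+I$. Thus all examples below are available even if the raw sensors have identical noise.

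A *spectrum* is a vector $\lambda$ with $\lambda_1\ge\dots\ge\lambda_m>0$ and $\sum_j\lambda_j=m$. Define

$$k=\#\{j:\lambda_j>1\},\qquad q_*(\lambda)=\min\{q(R):R\text{ has spectrum }\lambda\}.$$

By definition, $q_*$ is the largest function of the eigenvalues that never overestimates the number of sources. Weyl's inequality, applied to a decomposition of minimal rank, gives

$$\lambda_{q(R)+1}\le\max_i d_i\le1,\tag{2}$$

and hence Guttman's bound $q_*\ge k$.

**2.2. The VRE.** Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $R$, and let $v_{ij}$ be entry $i$ of $v_j$. For $0\le l<m$ retained PCs, the quantities of [1] for sensor faults are

$$\|e_{il}\|^2=\sum_{j>l}v_{ij}^2,\qquad u_{il}=\frac{\sum_{j>l}\lambda_jv_{ij}^2}{\|e_{il}\|^4},\qquad \mathrm{VRE}(l)=\sum_{i=1}^m u_{il}.$$

We set $u_{il}=\infty$ if $e_{il}=0$. Otherwise $u_{il}=w^{\mathrm T}Rw$ for $w=\sum_{j>l}v_{ij}v_j/\|e_{il}\|^2$, and $w_i=1$. Therefore

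$$u_{il}\ge1/(R^{-1})_{ii}\ge d_i,\tag{3}$$

where the second inequality is the classical squared multiple correlation bound [4]. Equations 2 and 3 give, for every $l$,

$$q(R)\ge\#\{j:\lambda_j>\max_i u_{il}\}.\tag{4}$$

## 3. What the Eigenvalues Determine

**3.1. Realizing a Spectrum with Few Sources.** The main result is the following.

**Theorem 1.** *Every spectrum with $k$ eigenvalues above one is the spectrum of a correlation matrix $R=L+D$ as in eq 1 with $\operatorname{rank}L\le k+1$. Consequently,*

$$k\le q_*(\lambda)\le k+1.$$

*Each noise variance $d_i$ can be chosen from among the eigenvalues that do not exceed one.*

Appendix A contains the proof. Three remarks follow.

(1) The spectrum is matched exactly, for any $m$ and any multiplicities. The part of the scree plot below one may have many knees, large gaps, and a flat tail. All these features together certify at most one further source. If only $\lambda_1$ exceeds one, two sources always suffice.

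(2) For $q\ge k+2$, no condition on the eigenvalues alone implies that $q$ sources are present. Compare the condition $\lambda_q\ge\lambda_{q+1}(1+1/\|e_{iq}\|^2)$, which is the case $l=0$ of the one derived for Theorem 2 of [1]. If it holds for every sensor, then $\lambda_q>\lambda_{q+1}/\|e_{iq}\|^2\ge u_{iq}$, and eq 4 gives $q(R)\ge q$. The eigenvector norms in that condition therefore carry information that no eigenvalue gap can replace.

(3) The proof encodes the spectrum, the unit diagonal, and the rank in one polynomial of two variables. The Helton–Vinnikov theorem [11, 12] then supplies the matrices. Such determinantal representations were applied to a different eigenvalue problem by Speyer [13].

**3.2. Necessity of the Extra Source.** The value $q_*=k$ occurs, for instance, for $k$ independent pairs of correlated sensors. The other value also occurs for every $k\geq 1$.

**Theorem 2.** *Let $k\ge1$ and $0<\beta<\alpha<1$. Suppose that $\lambda_k>3k+3$, that the next $k+1$ eigenvalues equal $1-\beta$, and that all the remaining ones equal $1-\alpha$. Then $q_*=k+1$ at $\lambda$ and at all sufficiently close spectra.*

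The proof is in Appendix B. Such spectra exist for all large $m$: take $\lambda_1=\dots=\lambda_k$, with the common value fixed by the trace.

**3.3. Other Source Counts with the Same Spectrum.** Let $\phi(m)=(2m+1-\sqrt{8m+1})/2$ be the Ledermann bound [10].

**Theorem 3.** *For Lebesgue-almost every spectrum $\lambda$ and every integer $q$ with $k+1\le q\le\lceil\phi(m)\rceil$, some correlation matrix with spectrum $\lambda$ has $q(R)=q$.*

The proof is in Appendix C. For example, the incinerator study of [1] has $m=20$ and $k=7$. Almost every spectrum with these two values belongs to processes whose minimal numbers of sources are $8,9,\dots,15$.

## 4. Selection from Samples

In this section $m$ is fixed, and the data are $N$ independent, identically distributed Gaussian vectors with correlation matrix $R$. Limits are taken as $N\to\infty$, and hats denote quantities computed from the sample correlation matrix.

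**4.1. Eigenvalue Criteria.** An *eigenvalue criterion* is a sequence $\hat q_N$ of integer-valued functions of $\hat\lambda$, possibly randomized. Any criterion is called *conservative* if $\Pr_R\{\hat q_N>q(R)\}\to0$ for every $R$.

A spectrum is *regular* if its entries are distinct and no nonempty proper subset of them has mean one. This excludes finitely many hyperplanes.

Correlation matrices with the same spectrum need not give the same distribution of $\hat\lambda$. The next theorem shows that, for regular spectra, the difference is too small to help.

**Theorem 4.** *Let $\hat q_N$ be an eigenvalue criterion, and let $R$ have a regular spectrum.*

*(1) If $R'$ has the same spectrum and $\Pr_{R'}\{\hat q_N\in E\}\to0$ for a set $E$ of integers, then $\Pr_R\{\hat q_N\in E\}\to0$.*

*(2) If $\hat q_N$ is conservative, then $\Pr_R\{\hat q_N\le k+1\}\to1$.*

The proof is in Appendix D. It has two consequences.

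(1) The criterion $\#\{j:\hat\lambda_j>1+N^{-1/4}\}$ is conservative and converges in probability to $k$. At a regular spectrum, no conservative modification of AIC, MDL, IEF, or the scree test that still uses only $\hat\lambda$ can improve on it by more than one PC.

(2) Giving up conservativeness does not restore consistency. At almost every spectrum, an eigenvalue criterion can be consistent for at most one of the source counts in Theorem 3.

**4.2. VRE versus Eigenvalue Criteria.** Let $\hat l$ minimize the sample VRE, and define

$$\check q_N=\#\{j:\hat\lambda_j>\max_i\hat u_{i\hat l}+N^{-1/4}\}.$$

**Theorem 5.** *The criterion $\check q_N$ is conservative. Moreover, let $q\ge3$, and let $m\ge2q$ be a power of two. There are correlation matrices with $q(R)=q$, $k=1$, and arbitrarily large $\lambda_q/\lambda_{q+1}$ at which, with probability tending to one,*

*(1) $\hat l=\check q_N=q$, whereas*

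*(2) any given conservative eigenvalue criterion selects at most two PCs.*

The proof is in Appendix E. We do not claim that $\hat l$ itself is conservative.

## 5. A Case Study with Eight Sensors

Consider the spectrum

$$\lambda=(6.04,\ 0.76,\ 0.70,\ 0.10,\ 0.10,\ 0.10,\ 0.10,\ 0.10).$$

It has a sevenfold drop after the third eigenvalue, followed by a flat tail.

Process I takes the normalized columns of a Hadamard matrix of order 8 as eigenvectors. Its diagonal is then one, and $R-0.10I$ is positive semidefinite of rank three. Every $u_{i3}$ equals 0.16, so eq 4 gives $q(R)=3$.

Process II has a single source, with squared loadings 0.90 on six sensors and 0.24 on the other two. Contrasts within the two groups give the eigenvalues 0.10 (five times) and 0.76. The remaining $2\times2$ block has trace 6.74 and determinant 4.228, so its eigenvalues are 6.04 and 0.70.

**Table 1. Population VRE for Two Processes with the Same Spectrum**

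| $l$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| process I (three sources) | 8 | 2.56 | 2.13 | **1.28** | 1.60 | 2.13 | 3.20 | 6.40 |
| process II (one source) | 8 | **2.33** | 3.90 | ∞ | ∞ | ∞ | ∞ | ∞ |

Any function of the eigenvalues is wrong for at least one of these processes. Table 1 shows that the VRE is correct for both.

## 6. Conclusions

With uncorrelated sensor noise, the best lower bound on the number of sources that the correlation eigenvalues can provide is either the eigenvalue-one count or that count plus one. Both cases occur. Outside finitely many hyperplanes of spectra, the same ceiling applies to conservative eigenvalue criteria in large Gaussian samples of fixed dimension. To count further, one must restrict the class of processes or use more than the correlation eigenvalues, as the VRE does. We have not characterized which spectra need the extra source.

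## Nomenclature

$C=I-D$ = communality matrix
$D$, $L$ = noise and signal parts of $R$
$k$ = number of eigenvalues above one
$l$ = number of retained PCs
$m$, $N$ = numbers of sensors and samples
$M=L-C$ = matrix $R-I$
$q(R)$ = minimal number of sources
$q_*(\lambda)$ = smallest $q(R)$ for the spectrum $\lambda$
$s_i$, $\mu_j$ = distances to one of the eigenvalues above and below one

## Appendix A

We use the following published result.

**Determinantal representation [11, 12].** *Let $F(z,t)$ be a real polynomial of total degree $d$ in which $z^d$ has coefficient one. If $F(\cdot,t)$ has only real zeros for every real $t$, then $F(z,t)=\det(zI+C-tL)$ for some real symmetric $d\times d$ matrices $C$ and $L$.*

This is the main statement of [12], applied to the homogenization of $F$. Real-rootedness when the homogenizing variable is zero follows by continuity.

For real symmetric matrices $C$ and $M$, write

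$$T_{C,M}(z)=\operatorname{tr}\,[(zI+C)^{-1}M].$$

The residues of this function are the traces of $M$ on the eigenspaces of $C$. The next lemma adds one positive eigenvalue and any number of nonpositive eigenvalues to $M$. It moves trace between the eigenspaces of $C$ while raising the rank bound by only one.

**Lemma.** *Let $C$ and $L$ be real symmetric $n\times n$ matrices, $n\ge0$, and put $M=L-C$. Let $r\ge0$ be an integer, $s>0$, and $0\le\eta\le y$. Assume that*

- *$L\succeq0$ and $\operatorname{rank}L\le r+1$;*
- *$M$ has at most $r$ positive eigenvalues, $M\preceq sI$, and $C\preceq\eta I$.*

*For $j$ in a finite set $B$, let $\mu_j\in[\eta,y]$ and $f_j\ge0$, with $\sum_jf_j\le s$.*

*Then there are real symmetric matrices $C'$ and $L'\succeq0$ of order $n+|B|+1$, with $\operatorname{rank}L'\le r+2$, that have the following properties. The eigenvalues of $C'$ are those of $C$ together with $y$ and the $\mu_j$. The eigenvalues of $M'=L'-C'$ are those of $M$ together with $s$ and the $-\mu_j$. Finally,*

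$$T_{C',M'}(z)=T_{C,M}(z)+\frac{s-\sum_jf_j}{z+y}+\sum_{j\in B}\frac{f_j-\mu_j}{z+\mu_j}.\tag{5}$$

**Proof.** If $B$ is empty, take $C'=C\oplus(y)$ and $L'=L\oplus(s+y)$.

Otherwise we may assume that $M\prec sI$, that all $f_j>0$, that $\sum_jf_j<s$, and that the $\mu_j$ are distinct points of $(\eta,y)$. These conditions can be met by arbitrarily small changes of $s,y,f_j,\mu_j$. The resulting $C'$ and $M'$ have bounded eigenvalues, and every conclusion passes to a subsequential limit.

*Step 1. Choice of a vector.* There is a vector $a$ such that

$$L-aa^{\mathrm T}\succeq0,\qquad\operatorname{rank}(L-aa^{\mathrm T})\le r,\qquad a^{\mathrm T}(sI-M)^{-1}a\le\eta/s.\tag{6}$$

If $\operatorname{rank}L\le r$, take $a=0$. Otherwise write $L=AA^{\mathrm T}$, where $A$ has $r+1$ columns. The matrix $W=A^{\mathrm T}(sI-M)^{-1}A$ has the same nonzero eigenvalues as $(sI-M)^{-1/2}L(sI-M)^{-1/2}$. By Sylvester's law of inertia, the number of them above $\eta/s$ equals the number of positive eigenvalues of

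$$L-\frac\eta s(sI-M)=\Big(1+\frac\eta s\Big)M+C-\eta I\preceq\Big(1+\frac\eta s\Big)M.$$

This number is at most $r$. Hence $W$ has a unit eigenvector $e$ with eigenvalue at most $\eta/s$, and $a=Ae$ satisfies eq 6.

*Step 2. The polynomial.* Put $K_t=tL-C$, $p(z,t)=\det(zI-K_t)$, and $g(z)=\prod_j(z+\mu_j)$. Define

$$G_t(z)=1+t\,a^{\mathrm T}(zI-K_t)^{-1}a=\frac{\det(zI-K_t+t\,aa^{\mathrm T})}{p(z,t)},\qquad H(z)=\sum_j\frac{f_j(y-\mu_j)}{z+\mu_j},$$

$$\varphi_t(z)=z+y-t(s+y)+t(t-1)H(z)G_t(z),\qquad F(z,t)=g(z)\,p(z,t)\,\varphi_t(z).$$

The products $gH$ and $pG_t$ are polynomials of total degrees $|B|-1$ and $n$. Thus $F$ is a polynomial of total degree $d=n+|B|+1$, and $z^d$ has coefficient one. The degrees in $t$ of $p$ and $pG_t$ are at most $r+1$ and $r$, by the rank bounds on $L$ and $L-aa^{\mathrm T}$. Therefore

$$\deg_tF\le r+2.\tag{7}$$

Also,

$$F(z,0)=(z+y)\,g(z)\det(zI+C),\qquad F(z,1)=(z-s)\,g(z)\det(zI-M).\tag{8}$$

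Both polynomials in eq 8 have only real zeros. Steps 3 and 4 treat the other values of $t$.

For $t\notin[0,1]$, set $z_t=t(s+\eta)-\eta$. Direct expansion gives

$$z_tI-K_t=t\,\big[(sI-M)+(1-1/t)(\eta I-C)\big].$$

The bracket dominates $sI-M\succ0$. Thus $z_t$ lies strictly above the spectrum of $K_t$ if $t>1$, and strictly below it if $t<0$. In both cases eq 6 yields

$$1\le G_t(z_t)\le(s+\eta)/s.\tag{9}$$

*Step 3. Real zeros for $t>0$.* Both $K_t$ and $K_t-t\,aa^{\mathrm T}$ dominate $-\eta I$. The determinant formula for $G_t$ then shows that $G_t>0$ on $(-\infty,-\eta)$, an interval containing all poles of $H$. The poles of $G_t$ are simple, have positive residues, and lie in $[-\eta,\infty)$, where $H>0$. Since $HG_t$ vanishes at infinity,

$$H(z)G_t(z)=\sum_{\nu=1}^h\frac{\rho_\nu}{z-\pi_\nu},\qquad\rho_\nu>0,\qquad-y<\pi_1<\dots<\pi_h,\qquad h\ge1.$$

The function $\varphi_t$ has $h+1$ complex zeros when $t\neq1$. All other zeros of $F(\cdot,t)$ are zeros of $gp$, which are real and exceed $-y$.

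If $0<t<1$, then $\varphi_t$ runs from $-\infty$ to $+\infty$ on each of the $h+1$ intervals cut out by the poles. All its zeros are therefore real.

If $t>1$, there is a zero between each two consecutive poles, which accounts for $h-1$ zeros. On $(\pi_h,\infty)$, the function tends to $+\infty$ at both ends. This interval contains $z_t$, and

$$0<H(z_t)=\sum_j\frac{f_j(y-\mu_j)}{t(s+\eta)+\mu_j-\eta}<\frac{s(y-\eta)}{t(s+\eta)}.$$

Together with eq 9, this gives

$$\varphi_t(z_t)=(t-1)\big[tH(z_t)G_t(z_t)-(y-\eta)\big]<0.$$

The last two zeros therefore lie in $(\pi_h,\infty)$. In particular, all zeros of $F(\cdot,t)$ are real and exceed $-y$ when $t>1$.

*Step 4. Real zeros for $t=-\tau<0$.* Write $F=(gH)\,p\,\psi$, where

$$\psi(z)=\frac{z+y+\tau(s+y)}{H(z)}+\tau(1+\tau)G_t(z).$$

The $|B|-1$ zeros of $gH$ separate the poles of $H$. They lie in $(-y,-\eta)$, and $H'<0$ at each. Thus the first term of $\psi$ has simple poles with negative residues. So does the second term, because $t<0$. It follows that

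$$\psi(z)=Q(z)-\sum_{\nu=1}^h\frac{\rho_\nu}{z-\pi_\nu},\qquad\rho_\nu>0,$$

for a new set of $h\ge0$ distinct real poles and a quadratic $Q$ with positive leading coefficient. It suffices to find $h+2$ real zeros of $\psi$, since $(gH)p$ has only real zeros.

Each of the $h$ intervals immediately to the right of a pole contains a zero. On the leftmost interval, which is the whole line if $h=0$, the function $\psi$ tends to $+\infty$ at both ends. This interval contains $w=\min\{z_t,-y\}$. It remains to show that $\psi(w)<0$.

Put $\delta=y-\eta$ and $\theta=-\eta-w=\max\{\tau(s+\eta),\delta\}$. Since $\theta\ge\delta$,

$$0<-H(w)=\sum_jf_j\frac{\delta-(\mu_j-\eta)}{\theta-(\mu_j-\eta)}<\frac{s\delta}{\theta}.$$

The numerator of the first term of $\psi(w)$ is $b=(1+\tau)\delta+\tau(s+\eta)-\theta$. It satisfies

$$b\,\theta/\delta\ge\tau(1+\tau)(s+\eta).$$

Indeed, equality holds if $\theta=\tau(s+\eta)$. If $\theta=\delta$, the left side is $\tau(s+\eta+\delta)$, and $\delta\ge\tau(s+\eta)$.

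Finally, $G_t$ is nondecreasing to the left of the spectrum of $K_t$, so $G_t(w)\le(s+\eta)/s$ by eq 9. Hence

$$\psi(w)<-\frac{b\,\theta}{s\delta}+\tau(1+\tau)\frac{s+\eta}{s}\le0.$$

*Step 5. The matrices.* The determinantal representation gives $F(z,t)=\det(zI+C'-tL')$. By step 3, $tL'-C'\succ-yI$ for every $t>1$. Dividing by $t$ and letting $t\to\infty$ gives $L'\succeq0$.

The homogeneous part of $F$ of degree $d$ is $\det(zI-tL')$, whose degree in $t$ is $\operatorname{rank}L'$. Thus eq 7 gives the rank bound. Equation 8 gives the eigenvalues of $C'$ and $M'$.

Computing $-\partial_t\log F$ at $t=0$ from both expressions for $F$, and using $G_0=1$, we obtain

$$\operatorname{tr}[(zI+C')^{-1}L']=\operatorname{tr}[(zI+C)^{-1}L]+\frac{s+y}{z+y}+\sum_jf_j\Big(\frac1{z+\mu_j}-\frac1{z+y}\Big).$$

The known eigenvalues of $C'$ give

$$\operatorname{tr}[(zI+C')^{-1}C']=\operatorname{tr}[(zI+C)^{-1}C]+\frac y{z+y}+\sum_j\frac{\mu_j}{z+\mu_j}.$$

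Subtraction yields eq 5. QED

**Proof of Theorem 1.** An eigenvalue equal to one can be supplied by an independent sensor with zero loadings. We may therefore assume that there is none and that $k\ge1$.

List the numbers $\lambda_i-1>0$ as $s_1\ge\dots\ge s_k$, and the numbers $1-\lambda_j>0$ as $\mu_1\ge\dots\ge\mu_{m-k}$. The two lists have the same sum $\Sigma$. We match them by the northwest-corner rule for transportation problems.

Partition $[0,\Sigma)$ into consecutive half-open intervals $I_i$ of lengths $s_i$, and also into consecutive half-open intervals $J_j$ of lengths $\mu_j$. Define:

- $f_{ij}$, the length of $I_i\cap J_j$;
- $y_i$, the value $\mu_j$ for which $J_j$ contains the left endpoint of $I_i$, with $y_{k+1}=0$;
- $B_i$, the set of $j$ for which the left endpoint of $J_j$ lies in $I_i$.

The sets $B_i$ partition the indices $j$. The $y_i$ are nonincreasing, and $y_{i+1}\le\mu_j\le y_i$ for $j\in B_i$.

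Start with empty matrices and apply the lemma for $i=k,k-1,\dots,1$, using

$$r=k-i,\quad s=s_i,\quad y=y_i,\quad\eta=y_{i+1},\quad B=B_i,\quad f_j=f_{ij}.$$

The hypotheses hold by induction. Before step $i$, we have $\operatorname{rank}L\le k-i+1$ and $C\preceq y_{i+1}I$, and the positive eigenvalues of $M$ are $s_{i+1},\dots,s_k\le s_i$.

At the end, $L\succeq0$ has rank at most $k+1$, the matrix $I+M$ has spectrum $\lambda$, and every eigenvalue of $C$ is one of the $\mu_j$.

If $f_{ij}>0$ and $j\notin B_i$, then $J_j$ contains the left endpoint of $I_i$, so $\mu_j=y_i$. Since $\sum_jf_{ij}=s_i$, the increment in eq 5 at step $i$ equals

$$\sum_{j=1}^{m-k}\frac{f_{ij}}{z+\mu_j}-\sum_{j\in B_i}\frac{\mu_j}{z+\mu_j}.$$

Since $\sum_if_{ij}=\mu_j$, these increments add up to zero. Thus $T_{C,M}\equiv0$, and the compression of $M$ to each eigenspace of $C$ has trace zero.

A real symmetric matrix of trace zero has zero diagonal in some orthonormal basis. To find one, choose a unit vector on which the quadratic form vanishes, and repeat on its orthogonal complement. Doing this in each eigenspace of $C$ gives a basis in which $C$ is diagonal and $M$ has zero diagonal. In that basis,

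$$R=I+M=L+(I-C)$$

is the required correlation matrix, and its noise variances are among the numbers $1-\mu_j>0$. The lower bound on $q_*$ is eq 2. QED

## Appendix B

**Proof of Theorem 2.** Suppose that a matrix $I+M$ has the stated spectrum, where

$$M=AA^{\mathrm T}-C,\qquad A\in\mathbb R^{m\times k},\qquad C=\mathrm{diag}\{\|a_i\|^2\}\preceq I,\tag{10}$$

and $a_i^{\mathrm T}$ is row $i$ of $A$. Every correlation matrix with at most $k$ sources has this form. Let $U=\{i:\|a_i\|^2=\alpha\}$, and let $A_U$ consist of the rows in $U$.

The matrix $M+\alpha I$ has rank $2k+1$. Hence $C-\alpha I=AA^{\mathrm T}-(M+\alpha I)$ has rank at most $3k+1$, so at most $3k+1$ indices lie outside $U$. Because $AA^{\mathrm T}\succeq M$, the smallest eigenvalue of $A^{\mathrm T}A$ is at least $\lambda_k-1>3k+2$. Removing the rows outside $U$ gives

$$\Gamma=A_U^{\mathrm T}A_U\succ I.$$

The equation $(M+\alpha I)v=0$ reads $AA^{\mathrm T}v=(C-\alpha I)v$. Its rows in $U$ force $A^{\mathrm T}v=0$, and its other rows then force $v$ to vanish outside $U$. Conversely, every such $v$ is a solution. The eigenvalue $-\alpha$ thus has multiplicity $|U|-k$. This must equal $m-2k-1$, so exactly $k+1$ indices lie outside $U$.

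Now $M+\beta I$ has rank $m-k-1=|U|$. Its principal block on $U$ is $A_UA_U^{\mathrm T}-\delta I$, with $\delta=\alpha-\beta\in(0,1)$. This block is nonsingular because $\Gamma\succ I$. Its Schur complement therefore vanishes. For distinct $i,j\notin U$, this says

$$0=a_i^{\mathrm T}\big[I-\Gamma(\Gamma-\delta I)^{-1}\big]a_j=-\delta\,a_i^{\mathrm T}(\Gamma-\delta I)^{-1}a_j.$$

We have found $k+1$ vectors in $\mathbb R^k$ that are pairwise orthogonal for a positive definite inner product. One of them must be zero. Then $M$ has a zero row, so $I+M$ has the eigenvalue one, a contradiction.

The matrices in eq 10 form a compact set, so their spectra also avoid a neighborhood of $\lambda$. Nearby spectra have the same $k$, and Theorem 1 gives $q_*=k+1$ there. QED

## Appendix C

**Proof of Theorem 3.** We use standard facts about semialgebraic sets [14]. Fix $q$ with $1\le q\le\lceil\phi(m)\rceil$, and put $r=q-1<\phi(m)$. Let $V$ be the real Zariski closure of the set of matrices $BB^{\mathrm T}+\Delta$, with $B\in\mathbb R^{m\times r}$ and $\Delta$ diagonal. Then

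$$\dim V\le m+mr-r(r-1)/2<m(m+1)/2,$$

and $V$ is invariant under adding diagonal matrices.

For $A\in\mathbb R^{m\times q}$, let $R(A)$ be $AA^{\mathrm T}$ with its diagonal replaced by ones. We claim that the algebraic set $Z=\{A:R(A)\in V\}$ is not the whole space. The argument is the usual one for the strict growth of secant varieties. If $Z$ were the whole space, adding any $bb^{\mathrm T}$ would map the generating set of $V$, and hence $V$ itself, into $V$. Then $V$ would contain every positive semidefinite matrix, contrary to its dimension.

Let $\Omega$ be the open set of matrices $A$ whose rows have norm less than one. The set $\Omega\setminus Z$ is dense in $\Omega$, and $q(R(A))=q$ on it. By Theorem 1, every spectrum with $k\le q-1$ is attained on $\Omega$. By continuity, it is a limit of spectra attained on $\Omega\setminus Z$.

The spectra with $k\le q-1$ that are not attained on $\Omega\setminus Z$ therefore form a set with empty interior in the hyperplane $\sum_j\lambda_j=m$. This set is semialgebraic by the Tarski–Seidenberg theorem, so it has measure zero. Take the union over the finitely many $q$. QED

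## Appendix D

**Proof of Theorem 4.** This is a contiguity argument in the sense of Le Cam [15]. By scale invariance, we may take the population covariance matrices to be $R$ and $R'$.

For $S\succ0$, let $\sigma(S)$ be the spectrum of the correlation matrix of $S$. The map $\sigma$ is smooth near $R$, because the eigenvalues are distinct. Its differential at $R$ in a symmetric direction $\Delta$ is

$$d\sigma_j(\Delta)=v_j^{\mathrm T}\Delta v_j-\lambda_j\sum_iv_{ij}^2\Delta_{ii}.$$

Suppose that $\sum_jc_j\,d\sigma_j=0$. Testing on matrices $\Delta$ with zero diagonal shows that $Y=\sum_jc_jv_jv_j^{\mathrm T}$ is diagonal. If the $c_j$ are not all equal, $Y$ has a diagonal spectral projector $\Pi=\sum_{j\in J}v_jv_j^{\mathrm T}$ with $J$ nonempty and proper. Then

$$\sum_{j\in J}\lambda_j=\operatorname{tr}(\Pi R)=\operatorname{tr}\Pi=|J|,$$

contrary to regularity. Hence $\sigma$ is a submersion at $R$ into the hyperplane $\sum_j\lambda_j=m$. The same holds at $R'$.

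By the local normal form for submersions, there is a diffeomorphism $\Phi$ from a neighborhood of $R$ to a neighborhood of $R'$ with $\Phi(R)=R'$ and $\sigma\circ\Phi=\sigma$. Let $\hat S$ and $\hat S'$ be the two sample covariance matrices, and put

$$W_N=\sqrt N\,(\Phi(\hat S)-R'),\qquad W_N'=\sqrt N\,(\hat S'-R').$$

The first is defined with probability tending to one.

The Wishart density and Stirling's formula show that the density of $\sqrt N(\hat S-R)$ converges locally uniformly to a nondegenerate Gaussian density on the symmetric matrices. The same is true for $W_N'$. By a change of variables and Scheffé's lemma, $W_N$ and $W_N'$ converge in total variation to nondegenerate Gaussian laws $\gamma$ and $\gamma'$.

In both experiments the sample spectrum is $\sigma(R'+W/\sqrt N)$, with $W=W_N$ or $W=W_N'$. Let $\chi_N(W)\in[0,1]$ be the probability that the criterion returns a value in $E$ on this input, taken as zero where the input is undefined. The hypothesis gives $\int\chi_N\,d\gamma'\to0$. Since $\gamma$ is absolutely continuous with respect to $\gamma'$, also $\int\chi_N\,d\gamma\to0$. This proves part 1.

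For part 2, take $R'$ from Theorem 1 and $E=\{k+2,k+3,\dots\}$. QED

## Appendix E

**Proof of Theorem 5.** Take a decomposition of $R$ of minimal rank. Since $\hat R-R=O_P(N^{-1/2})$, eqs 2 and 3 give

$$\hat u_{i\hat l}\ge1/(\hat R^{-1})_{ii}\ge d_i-O_P(N^{-1/2}),\qquad\hat\lambda_{q(R)+1}\le\max_id_i+O_P(N^{-1/2}).$$

Thus $\check q_N$ is conservative.

Fix $0<\varepsilon<1/6$. Let $R_0$ have normalized Hadamard columns as eigenvectors, with

$$\lambda_2=\dots=\lambda_q=\tfrac12,\qquad\lambda_{q+1}=\dots=\lambda_m=\varepsilon,$$

and with $\lambda_1$ fixed by the trace. This is a correlation matrix with $\|e_{iq}\|^2=(m-q)/m\ge\frac12$ and $u_{iq}=m\varepsilon/(m-q)\le2\varepsilon$. These quantities are continuous at $R_0$ because $\lambda_q>\lambda_{q+1}$.

Consider any correlation matrix sufficiently close to $R_0$. For $l>q$, the relations $u_{il}\ge\lambda_m/\|e_{il}\|^2$ and $\sum_i\|e_{il}\|^2=m-l$ give

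$$\mathrm{VRE}(l)\ge\frac{m^2\lambda_m}{m-q-1}>\mathrm{VRE}(q).$$

For $l<q$, put $b_i=\|e_{il}\|^2-\|e_{iq}\|^2\ge0$. As in Appendix B of [1],

$$u_{il}-u_{iq}\ge\frac{b_i}{\|e_{il}\|^4}\Big[\lambda_q-\lambda_{q+1}\Big(1+\frac1{\|e_{iq}\|^2}\Big)\Big].$$

The bracket is at least $\frac12-3\varepsilon$ at $R_0$, so it is positive nearby. Also $\sum_ib_i=q-l>0$. Hence, throughout an open neighborhood of $R_0$, the VRE has its unique minimum at $q$. Shrinking the neighborhood, we also have $\max_iu_{iq}<\lambda_q$ and $\lambda_2<1$.

In the notation of Appendix C, $R_0=R(A_0)$ for some $A_0\in\Omega\subset\mathbb R^{m\times q}$. The discriminant of the characteristic polynomial of $R(A)$ is a polynomial in $A$. It is not identically zero, since Theorem 1 realizes every spectrum with $k=1$. We can therefore choose $R=R(A)$ arbitrarily close to $R_0$ with distinct eigenvalues.

This spectrum is regular, because $\lambda_1>1>\lambda_2$ leaves no nonempty proper subset with mean one. Equation 4 gives $q(R)=q$. Since $\hat R\to R$ in probability, $\hat l=q$ and $\check q_N\ge q$ with probability tending to one. Conservativeness completes part 1, and part 2 follows from Theorem 4. Finally, $\lambda_q/\lambda_{q+1}$ is close to $1/(2\varepsilon)$, which can be made arbitrarily large. QED

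## Literature Cited

(1) Valle, S.; Li, W.; Qin, S. J. Selection of the number of principal components: the variance of the reconstruction error criterion with a comparison to other methods. *Ind. Eng. Chem. Res.* **1999**, *38*, 4389–4401.

(2) Wax, M.; Kailath, T. Detection of signals by information theoretic criteria. *IEEE Trans. Acoust. Speech Signal Process.* **1985**, *33*, 387–392.

(3) Qin, S. J.; Dunia, R. Determining the number of principal components for best reconstruction. *J. Process Control* **2000**, *10*, 245–250.

(4) Guttman, L. Some necessary conditions for common-factor analysis. *Psychometrika* **1954**, *19*, 149–161.

(5) Kaiser, H. F. The application of electronic computers to factor analysis. *Educ. Psychol. Meas.* **1960**, *20*, 141–151.

(6) Fan, J.; Guo, J.; Zheng, S. Estimating number of factors by adjusted eigenvalues thresholding. *J. Am. Stat. Assoc.* **2022**, *117*, 852–861; arXiv:1909.10710.

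(7) Horn, A. Doubly stochastic matrices and the diagonal of a rotation matrix. *Am. J. Math.* **1954**, *76*, 620–630.

(8) Bendel, R. B.; Mickey, M. R. Population correlation matrices for sampling experiments. *Commun. Stat. Simul. Comput.* **1978**, *7*, 163–182.

(9) Borsdorf, R.; Higham, N. J.; Raydan, M. Computing a nearest correlation matrix with factor structure. *SIAM J. Matrix Anal. Appl.* **2010**, *31*, 2603–2622.

(10) Shapiro, A. Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. *Psychometrika* **1982**, *47*, 187–199.

(11) Helton, J. W.; Vinnikov, V. Linear matrix inequality representation of sets. *Commun. Pure Appl. Math.* **2007**, *60*, 654–674.

(12) Lewis, A. S.; Parrilo, P. A.; Ramana, M. V. The Lax conjecture is true. *Proc. Am. Math. Soc.* **2005**, *133*, 2495–2499; arXiv:math/0304104.

(13) Speyer, D. E. Horn's problem, Vinnikov curves, and the hive cone. *Duke Math. J.* **2005**, *127*, 395–427.

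(14) Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, 1998; Chapter 2.

(15) van der Vaart, A. W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, 1998; Chapter 6.
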